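# Deep equilibrium networks are exactly solvable at finite width

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium network (DEQ) applies one random matrix infinitely many times, and the distribution of its output at initialization is usually computed only in the wide limit. We show that for a single input it can be computed at every width. In any contractive DEQ with rotation invariant weights, the weight matrix can be replaced by one of its columns without changing the law of the fixed point. With orthogonal weights, the pre-activation therefore points in an exactly uniform direction, whatever the non-linearity. With Gaussian weights, the entire normalized pre-activation vector is Gaussian up to an exponentially small error in total variation, throughout the ordered phase. We apply this reduction, and an analogue for symmetric weights, to compute the length variance of non-linear DEQs.

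## 1. Introduction

A DEQ layer outputs a fixed point of a map that depends on its input (Bai et al., 2019). We study layers of the form

$$h^*=WF(h^*),\qquad z^*=F(h^*),\tag{1}$$

where $W$ is a random matrix and $F$ contains the input and the rest of the layer. In a network with untied weights, each matrix is independent of the vector it multiplies, and this leads to exact finite-width distributions (Noci et al., 2021; Zavatone-Veth & Pehlevan, 2021). In Equation 1 the vector is a function of the whole matrix.

DEQ theory has accordingly concentrated on large width $N$. Feng & Kolter (2020) computed the limiting kernels, Ling et al. (2022) proved concentration of the Gram matrix, and Gao et al. (2023) proved a Gaussian process limit for entry variance below $1/(8N)$. Agarwala & Schoenholz (2022) found that Gaussian, orthogonal and symmetric initializations differ at finite $N$. They regarded the full distribution as intractable even for linear DEQs, and computed one fourth moment in that case, the *length variance*. For non-linear DEQs they obtained the mean squared length under a freeness assumption.

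We ask which statistics of $W$ determine the law of $z^*$ at fixed $N$. We prove the following:

- For rotation invariant $W$ and a contractive layer, the law of one column determines it. The fixed point can be sampled exactly by solving a scalar equation.
- For $W$ with independent rows, an explicit transformation makes the fixed points exactly uniform on a cube, when they are counted with sign. This holds at every weight scale.
- For Gaussian $W$ in the ordered phase, the signs can be removed at a cost of $e^{-cN}$ in total variation.

We then extend and apply these results:

- At smaller weight scales, we give approximate reductions for symmetric weights and for several inputs.
- We prove central limit theorems for the output length of non-linear DEQs in all three families.

The closest earlier method is that of Panahi (2026, Theorem 4). It shows that two Gaussian fields whose covariances agree to first order on the diagonal have identically distributed zeros, provided every interpolating field almost surely has a unique non-degenerate zero. This proviso is automatic for the sequential training dynamics studied there. It generally fails for Gaussian DEQs, and orthogonal matrices are outside the Gaussian setting. Section 2 uses a different argument, while Section 3 localizes Panahi's interpolation.

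Kac–Rice formulas have been used to count equilibria of recurrent networks on the exponential scale (Stubenrauch et al., 2022; Touboul, 2027). The idea that signed counts are simpler than unsigned ones is classical (Adler & Taylor, 2007).

## 2. Theory of DEQs at finite width

### 2.1 Basic model

Let $F:\mathbb R^N\to\mathbb R^M$ be $L$-Lipschitz and let $W$ be $N\times M$. The map $F$ may be a deep network with its own independent weights, on which we condition. The *basic DEQ* has $F(h)=\phi(h)+x$, with an elementwise non-linearity $\phi$ and input $x$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\hat z=z/|z|$. The weight scale is $V>0$, with $\sigma^2=V/N$. The vector $g\in\mathbb R^N$ is standard Gaussian and independent of $x$. Constants $c,C>0$ do not depend on $N$.

### 2.2 Rotation invariant initialization

**Theorem 2.1.** *Suppose that $WO$ has the law of $W$ for every $O\in O(M)$, and that $L\|W\|<1$ almost surely. Let $w$ be the first column of $W$. Then $h^*$ has the same law as the unique solution of*

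$$h=|F(h)|\,w.\tag{2}$$

*Proof.* For a strict contraction $f$ of $\mathbb R^N$, let $h_f(b)$ solve $h-f(h)=b$. The map $h\mapsto h-f(h)$ is a bi-Lipschitz bijection, with Jacobian determinant in $(0,2^N)$ almost everywhere. For continuous, compactly supported $\eta$ and $\Theta$, a change of variables gives

$$\int\eta(b)\,\Theta(h_f(b))\,db=\int\Theta(h)\,\eta(h-f(h))\det(I-Df(h))\,dh.\tag{3}$$

We claim that for almost every $h$, the integrand on the right has the same expectation for $f=WF$ and for $f=|F|w$.

Let $z=F(h)$ and $A=DF(h)$. Almost everywhere on $\{F=0\}$ we have $A=0$, and the claim is trivial. For $z\ne0$, choose an orthonormal basis $u_1=\hat z,u_2,\dots,u_M$.

In this basis, $\det(I_N-WA)=\det(I_M-AW)$ is the determinant with columns $u_j-AWu_j$. Changing the signs of any of $Wu_2,\dots,Wu_M$ preserves both the law of $W$ and the value of $Wz$. By multilinearity, averaging over these signs replaces column $j$ by $u_j$ for each $j\geq2$. Since $Wu_1$ has the law of $w$,

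$$\mathbb E\big[\eta(h-Wz)\det(I-WA)\big]=\mathbb E\big[\eta(h-|z|w)\,(1-\hat z^\top Aw)\big].$$

The derivative of $|F|w$ is $w\hat z^\top A$, and $\det(I-w\hat z^\top A)=1-\hat z^\top Aw$. This proves the claim.

By Equation 3, $\mathbb E\,\Theta(h_f(b))$ is the same for the two maps at almost every $b$. Both expectations are continuous in $b$, so they agree at $b=0$. ∎

The solution of Equation 2 is $rw$, where $r$ is the zero of the strictly increasing function $r-|F(rw)|$. This has two consequences.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, for every $r\ge0$,*

$$\mathbb P(|z^*|\le r)=\mathbb P(|F(rw)|\le r).$$

*If $W=\sqrt V O$ with $O$ Haar distributed on $O(N)$, $VL^2<1$ and $F(0)\neq0$, then $h^*/|h^*|$ is exactly uniform on the sphere.*

The right side of the identity is the probability that a single untied layer does not lengthen a vector of length $r$. The uniformity statement requires no symmetry of $F$.

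### 2.3 Independent rows

Matrices with independent entries need not give contractions, so there may be several fixed points. Call a fixed point *regular* if $F$ is differentiable there and $\det(I-W\,DF(h))\neq0$. Its *index* $\operatorname{ind}(h)$ is the sign of this determinant.

**Theorem 2.3.** *Let $F$ be bounded, Lipschitz and nowhere zero. Let the rows $W_i$ be independent, with continuous densities that are $O(|v|^{-M-1})$ as $v\to\infty$. Define*

$$P_i(t;z)=\mathbb P(W_i\cdot z\le t),\qquad U_i(h)=P_i(h_i;F(h)).$$

*Almost surely the fixed points are regular and finite in number, and their indices sum to $1$. For every continuous $\Theta$ with compact support in $(0,1)^N$,*

$$\mathbb E\sum_{h=WF(h)}\operatorname{ind}(h)\,\Theta(U(h))=\int_{(0,1)^N}\Theta(u)\,du.$$

The proof is in Appendix A.1. For i.i.d. $\mathcal N(0,\sigma^2)$ entries, the theorem says that $h/(\sigma|F(h)|)$, counted with index, is exactly standard Gaussian. This remains true in the chaotic phase.

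### 2.4 Random Gaussian initialization

Consider the basic DEQ with i.i.d. $\mathcal N(0,\sigma^2)$ weights. Let $x$ be independent of $W$, with i.i.d. entries from a fixed subgaussian law, possibly a point mass. Define the variance map

$$K(r)=V\,\mathbb E\big(\phi(\sqrt r\,g_1)+x_1\big)^2.$$

We say that the DEQ is *ordered* at $q>0$ if

$$K(q)=q,\qquad \lambda:=K'(q)<1,\qquad V\,\mathbb E\,\psi(\sqrt q\,g_1)<\gamma<1\tag{4}$$

for some $\gamma$ and some bounded Lipschitz $\psi\ge(\phi')^2$. When $\phi'$ is piecewise continuous, the last condition is the usual criterion $\chi:=V\,\mathbb E\,\phi'(\sqrt q\,g_1)^2<1$ (Poole et al., 2016). Define the *typical set*

$$\mathcal T=\Big\{h:\ \big|\sigma^2|F(h)|^2-q\big|\le\epsilon,\quad \sigma^2\textstyle\sum_i\psi(h_i)\le\gamma\Big\}.$$

**Theorem 2.4.** *Assume Equation 4 and fix a sufficiently small $\epsilon>0$. With probability at least $1-Ce^{-cN}$, there is exactly one fixed point $h^*$ in $\mathcal T$. With any convention on the remaining event,*

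$$d_{\rm TV}\left(\Big(x,\frac{h^*}{\sigma|z^*|}\Big),\ (x,g)\right)\le Ce^{-cN}.$$

The bound covers all $N$ coordinates jointly, and the layer need not be a contraction. For ReLU with a centered, non-zero input it covers every $V<2$. The proof (Appendix A.3) modifies $F$ outside $\mathcal T$ and shows that fixed points of index $-1$ are then exponentially rare.

## 3. Theory of symmetric and multi-input DEQs

In this section $8VL^2<1$. Each equation below is then contractive outside an event of probability $Ce^{-cN}$, on which we set its solution to zero. We use the distance

$$d(h,h')=\sup_\Theta|\mathbb E\,\Theta(h)-\mathbb E\,\Theta(h')|,$$

where $\Theta$ ranges over $1$-Lipschitz functions bounded by $1$. The norm is not rescaled, so $|h^*|$ is typically of order $\sqrt N$ and fluctuates by order $1$. Constants depend only on $V$ and $L$. Both proofs are in Appendix B.

### 3.1 Symmetric initialization

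Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $\sigma^2$ and diagonal variance $2\sigma^2$.

**Theorem 3.1.** *Let $\xi$ be an independent standard Gaussian scalar. Let $h^*$ solve $h=(W+\sqrt2\,\sigma\xi I)F(h)$, and let $h^\circ$ solve*

$$h=\sigma|z|\,g+\sigma(g\cdot\hat z)\,z,\qquad z=F(h),$$

*where the right side is zero at $z=0$. Then $d(h^*,h^\circ)\le C(1+|F(0)|)e^{-cN}$.*

The term proportional to $z$ is a finite-width Onsager reaction term: with symmetric weights, each neuron's output feeds back into its own input. We remove the small shift $\sqrt2\,\sigma\xi I$ when computing the length variance.

### 3.2 Several inputs

**Theorem 3.2.** *Let $k\le\sqrt N$, let $F:\mathbb R^{N\times k}\to\mathbb R^{N\times k}$ be $L$-Lipschitz, and let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let $H^*$ solve $H=WF(H)$, and let $H^\circ$ solve*

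$$H=\sigma G\,\big(F(H)^\top F(H)\big)^{1/2},$$

*where $G$ is an $N\times k$ standard Gaussian matrix. Then*

$$d(H^*,H^\circ)\le Ck^{3/2}|F(0)|/N+Ce^{-cN}.$$

For $k$ inputs with entries of order one, the error is $O(k^2/\sqrt N)$. Sampling $H^\circ$ only requires solving for a $k\times k$ Gram matrix.

## 4. Variability of outputs

### 4.1 Length variance of non-linear DEQs

Consider the basic DEQ with $x$ as in Section 2.4, and assume that $\phi(0)+x_1$ is not almost surely zero. Let $\ell_N=|z^*|^2/N$. We compute its fluctuations over both $x$ and $W$.

**Theorem 4.1.** *In each of the following cases, $\sqrt N(\ell_N-\ell)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\ell=\mathbb E\,y^2$.*

*(a) Let $W$ and $h^*$ be as in Theorem 2.4. Then $y=\phi(\sqrt q\,g_1)+x_1$ and*

$$\Sigma=\frac{\operatorname{Var}(y^2)}{(1-\lambda)^2}.$$

*(b) Let the law of $W$ be invariant under orthogonal multiplication on both sides. Suppose that $VL^2<1$, that $L\|W\|<1$ almost surely, and that $\sqrt N(|w|^2/V-1)\Rightarrow\mathcal N(0,\kappa)$. Then $K$ has a unique fixed point $q$, and with $y$ and $\lambda$ as above,*

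$$\Sigma=\frac{\operatorname{Var}(y^2)+(\kappa-2)\lambda^2\ell^2}{(1-\lambda)^2}.$$

*(c) Let $W$ be GOE with $8VL^2<1$. For $s\ge0$ and $|\beta|\le2\sqrt V$, let $y$ solve $y=\phi(sg_1+\beta y)+x_1$. The map*

$$\Psi(s,\beta)=\big(s^2-V\,\mathbb E\,y^2,\ \ s\beta-V\,\mathbb E\,g_1y\big)$$

*has a unique zero, where its Jacobian $J$ is invertible. Evaluate $y$ at this zero, and let $(a_1,a_2)$ be the first row of $2sJ^{-1}$. Then*

$$\Sigma=\operatorname{Var}(a_1y^2+a_2g_1y)-2a_2^2\,\ell.$$

The proof is in Appendix C. Orthogonal weights are the case $\kappa=0$ of (b).

For the linear DEQ with standard Gaussian input, the three formulas become:

| Family | Gaussian | Orthogonal | GOE |
|---|---|---|---|
| $\Sigma$ | $2(1-V)^{-4}$ | $2(1+V)(1-V)^{-3}$ | $2(1-4V)^{-5/2}$ |

Each is twice the limiting normalized trace of $\big((I-W)^{-\top}(I-W)^{-1}\big)^2$, which Agarwala & Schoenholz (2022) computed by power series and operator-valued free probability. This is an independent check on all three cases.

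### 4.2 Behavior near the threshold

The denominator in (a) and (b) involves $\lambda$, while the edge of chaos is set by $\chi$. For centered inputs, the two coincide for linear and ReLU layers.

They differ for saturating layers. Both tanh and hard-tanh satisfy $h\phi'(h)\phi(h)\le\phi(h)^2\le1$. For centered inputs this gives

$$1-\lambda\ge\frac{\mathbb E x_1^2}{1+\mathbb E x_1^2}.$$

With Gaussian weights, their length variance therefore stays bounded up to the edge of chaos.

Theorem 2.1 also applies where the central limit theorem fails. Take the linear orthogonal DEQ with $x\neq0$, and let $\delta=1-V>0$. Equation 2 is then quadratic in $|z^*|$, and

$$\frac{|z^*|}{|x|}\overset d=\frac{\sqrt V\,\hat g_1+\sqrt{V\hat g_1^2+\delta}}{\delta},\qquad \hat g_1=\frac{g_1}{|g|}.$$

This ratio is $(1+o_P(1))\,\delta^{-1/2}$ exactly when $N\delta\to\infty$. If $N\delta\to a>0$, then $|z^*|/(\sqrt N|x|)$ converges in distribution to $(\xi+\sqrt{\xi^2+a})/a$.

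## 5. Conclusions

### 5.1 Differences between matrix families

Among contractive families invariant on both sides, the output for one input depends on the family only through the law of a column's length. Orthogonal matrices make that length constant, and they minimize the length variance among all families in Theorem 4.1(b).

For $VL^2<1$, Gaussian and orthogonal DEQs have the same limiting length, in line with a conjecture of Agarwala & Schoenholz (2022). Their length variances differ by exactly $2\lambda^2\ell^2/(1-\lambda)^2$.

### 5.2 Future directions

Our results concern the forward pass at initialization. The exact identities are for one input, and Section 3 requires $8VL^2<1$, which is stricter than the contraction condition $4VL^2<1$. Outside the contractive range, Theorem 2.4 does not exclude fixed points outside $\mathcal T$, and it does not say which fixed point a solver finds. A joint finite-width law for the forward and backward passes would connect these results to training.

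## A. Independent rows

### A.1 Counting fixed points

We need the Kac–Rice formula for Lipschitz maps.

**Lemma A.1.** *Let $W$ have a density, and let $F$ be locally Lipschitz and nowhere zero on an open set $\Omega$. Write $z=F(h)$ and $A=DF(h)$, and let $p(h)$ be the density of $Wz$ at $h$. For measurable $\Theta\ge0$,*

$$\mathbb E\sum_{h\in\Omega:\ h=WF(h)}\Theta(h,W)=\int_\Omega p(h)\,\mathbb E\big[\Theta(h,W)\,|\det(I-WA)|\ \big|\ Wz=h\big]\,dh.$$

*Here $p$ and the conditional law are obtained by restricting the density of $W$ to $\{Wz=h\}$.*

*Proof.* Partition $\Omega$ according to the first index $j$ with $z_j\ne0$, and fix the columns $w_l$ with $l\neq j$. Then $h$ is a fixed point exactly when

$$w_j=\Big(h-\sum_{l\ne j}F_l(h)w_l\Big)\Big/F_j(h).$$

The right side is locally Lipschitz on $\{F_j\neq0\}$, with derivative $(I-WA)/z_j$. Apply the area formula to this map and integrate over the other columns. The factor $|z_j|^{-N}$ is the Jacobian in the density of $Wz$. ∎

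*Proof of Theorem 2.3.* Apply the lemma to the indicator that $h$ is not regular. The right side vanishes, so almost surely all fixed points are regular, and hence isolated. Since $F$ is bounded, there are finitely many, and their indices sum to the Brouwer degree of $h-WF(h)$ on a large ball, which is $1$.

The density assumption allows differentiation under the integral. Thus $P_i$ is $C^1$ on $\{z\ne0\}$, with

$$\partial_tP_i=p_i,\qquad\nabla_zP_i=-p_i\,\mathbb E[W_i\mid W_i\cdot z=t],$$

where $p_i(t;z)$ is the density of $W_i\cdot z$. This is the quantile sensitivity formula of Gouriéroux et al. (2000). The rows remain independent given $Wz=h$, so multilinearity gives

$$p(h)\,\mathbb E[\det(I-WA)\mid Wz=h]=\Big(\prod_ip_i\Big)\det\big(I-\mathbb E[W\mid Wz=h]\,A\big)=\det DU(h).$$

Since $F$ is bounded, $U_i$ tends to $0$ or $1$ as $h_i$ tends to $-\infty$ or $+\infty$, uniformly in the other coordinates. Hence $\Theta\circ U$ has compact support, and by Lemma A.1 the expected signed sum is $\int\Theta(U)\det DU\,dh$.

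For $u\in(0,1)^N$ and large $R$, the function $U_i-u_i$ has the sign of $h_i$ whenever $|h_i|\ge R$. A linear homotopy to the identity shows that $U-u$ has degree $1$ on $[-R,R]^N$. The area formula now gives $\int\Theta(U)\det DU=\int\Theta$. ∎

### A.2 Negative determinants are rare

The first bound below also follows from Touboul (2027, Theorem 6).

**Lemma A.2.** *Let $G$ be an $N\times M$ standard Gaussian matrix, and let $S$ be an $M\times N$ matrix with $0<|S|\le\rho<1$. Then*

$$\mathbb E\det(I-GS)^2\le\frac1{1-\rho^2},\qquad \mathbb P\big(\det(I-GS)<0\big)\le\frac{e^{-(1-\rho)^2/(2\|S\|^2)}}{\sqrt{1-\rho^2}}.$$

*Proof.* For the first bound, rotation invariance lets us take $G$ square and $S=\operatorname{diag}(s_i)$. The principal minors of $G$ are orthogonal in $L^2$, and those of size $j$ have second moment $j!$. So the expectation is

$$\sum_{j}j!\sum_{i_1<\dots<i_j}s_{i_1}^2\cdots s_{i_j}^2\le\sum_j\rho^{2j}.$$

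If the determinant is negative, $GS$ has a real eigenvalue greater than $1$. An eigenvector whose length equals that eigenvalue solves $h=GS\hat h$ with $|h|>1$. Apply Lemma A.1 to $F(h)=S\hat h$ on $\{|h|>1,\ Sh\ne0\}$. Here $A=S(I-\hat h\hat h^\top)/|h|$, so $Ah=0$ and $|A|\le\rho$.

Given $Gz=h$, we have $G=hz^\top/|z|^2+G'\Pi$, where $\Pi=I-\hat z\hat z^\top$ and $G'$ is standard Gaussian. Hence

$$\det(I-GA)=\det(I-AG)=\det(I-G'\Pi A).$$

By the first bound, its mean absolute value is at most $(1-\rho^2)^{-1/2}$.

In polar coordinates, $p(h)$ is the density of $|Sg|\,\hat g$. Its integral over $|h|>1$ is therefore $\mathbb P(|Sg|>1)$. Since $\mathbb E|Sg|\le\rho$, Gaussian concentration completes the proof. ∎

### A.3 Proof of Theorem 2.4

We may take $N$ large. Choose $\mu\in(0,1/2)$ and $\epsilon<\min(q/4,\,1-\gamma)$ such that, on $\mathcal I=[q-2\epsilon,q+2\epsilon]$,

$$K'(r)\le1-2\mu,\qquad \frac{rK'(r)}{K(r)}\le1-2\mu,\qquad V\,\mathbb E\,\psi(\sqrt r\,g_1)<\gamma.$$

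**Modifying the layer.** Set

$$\alpha(h)=\frac\pi2\min\Big(1,\ \frac1\epsilon\max\Big(0,\ \big|\sigma^2|F|^2-q\big|-\epsilon,\ \sigma^2\sum_i\psi(h_i)-\gamma\Big)\Big),$$

$$\tilde F=\big(\cos(\alpha)\,F,\ \sin(\alpha)\sqrt q/\sigma\big)\in\mathbb R^{N+1}.$$

Append an independent $\mathcal N(0,\sigma^2I)$ column to $W$. Since $\alpha=0$ on $\mathcal T$, the modified and original layers have the same fixed points in $\mathcal T$. For every $h$,

$$Q(h):=\sigma^2|\tilde F(h)|^2=q+\cos^2(\alpha)\,\big(\sigma^2|F(h)|^2-q\big)\in\mathcal I.\tag{5}$$

The function $\alpha$ is $O(N^{-1/2})$-Lipschitz, and $|F|=O(\sqrt N)$ wherever $\alpha<\pi/2$. So $A=D\tilde F$ is $\cos(\alpha)\operatorname{diag}(\phi')$, padded with a zero row, plus a rank-one matrix of norm $O(1)$. Almost everywhere, and uniformly in $x$,

$$\|A\|\le C,\qquad\sigma|A|\le\sqrt{\gamma+\epsilon}+O(N^{-1/2}).$$

Let $n$ count the modified fixed points that have index $-1$ or lie outside $\mathcal T$. The indices sum to $1$, so there are at most $1+2n$ fixed points. When $n=0$ there is exactly one, and it lies in $\mathcal T$.

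Apply Theorem 2.3 conditionally on $x$. For continuous, compactly supported $\Theta$ with $|\Theta|\le1$, it gives

$$\Big|\mathbb E\Big[\Theta\Big(x,\frac{h^*}{\sigma|z^*|}\Big);\,n=0\Big]-\mathbb E\,\Theta(x,g)\Big|\le3\,\mathbb E\,n.$$

It remains to prove that $\mathbb E\,n\le Ce^{-cN}$.

**The conditional determinant.** Write $z=\tilde F(h)$, $v=h/|z|$, $a=A^\top\hat z$ and $m=1-a\cdot v$. Given $Wz=h$, we have $W=v\hat z^\top+\sigma G\Pi$. For $m\ne0$,

$$\det(I-WA)=m\det(I-GS),\qquad S=\sigma\Pi A\,(I+va^\top/m).$$

Call $h$ *good* if $h\in\mathcal T$, $m\ge\mu$ and $|h|^2\le2qN$, and *bad* otherwise. For good $h$, we have $|S|\le\sqrt{\gamma+\epsilon}+O(N^{-1/2})$ and $\|S\|=O(N^{-1/2})$. By Lemma A.2 and Cauchy–Schwarz, the negative part of the determinant has conditional mean at most $Ce^{-cN}$.

For general $h$, the determinant $\det(I-va^\top-\sigma G\Pi A)$ is affine in $v$ when $A$ and $z$ are fixed. Lemma A.2 bounds its mean absolute value for all $v$ in a small fixed ball. So the mean absolute value is at most $C(1+|v|)$ for every $v$. Lemma A.1 now gives

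$$\mathbb E\,n\le C\,\mathbb E_x\int p(h)\Big[e^{-cN}+\Big(1+\frac{|h|}{\sqrt N}\Big)\mathbf 1_{h\text{ bad}}\Big]dh,\tag{6}$$

where $p(h)$ is the $\mathcal N(0,Q(h)I)$ density at $h$.

**Bad points.** Split $\mathcal I$ into $N$ equal intervals. If $Q(h)$ lies in the interval with right endpoint $r$, then $p(h)$ is at most $C$ times the $\mathcal N(0,rI)$ density at $h$. Thus $\int p\le CN$. By Cauchy–Schwarz, it suffices to show that, uniformly in $r\in\mathcal I$,

$$\mathbb P\big(h=\sqrt r\,g\text{ is bad and }|Q(h)-r|\le4\epsilon/N\big)\le Ce^{-cN}.$$

Fix a small $\eta>0$. At $h=\sqrt r\,g$, the four averages

$$\sigma^2|F|^2,\qquad\sigma^2\sum_iF_i\,\phi'(h_i)h_i,\qquad\sigma^2\sum_i\psi(h_i),\qquad|h|^2/N$$

have means $K(r)$, $rK'(r)$, $V\,\mathbb E\,\psi(\sqrt r\,g_1)$ and $r$. By Bernstein's inequality, all four are within $\eta$ of their means outside an event of probability $Ce^{-cN}$.

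Suppose this holds and $|Q(h)-r|\le4\epsilon/N$. Equation 5 gives, for some $\bar r\in\mathcal I$,

$$r-q=\cos^2(\alpha)\,K'(\bar r)\,(r-q)+O(\eta+1/N).$$

Since $1-\cos^2(\alpha)K'(\bar r)\ge2\mu$, we get $r-q=O(\eta+1/N)$. For small $\eta$ it follows that $h\in\mathcal T$.

Almost everywhere on $\mathcal T$ we have $\nabla\alpha=0$, so $m=1-rK'(r)/K(r)+O(\eta)\ge\mu$. Also $|h|^2\le2qN$. Hence $h$ is good, and Equation 6 gives $\mathbb E\,n\le CNe^{-cN}$. Decreasing $c$ absorbs the factor $N$. ∎

## B. Gaussian interpolation

### B.1 Localized comparison

We follow Panahi (2026), adding a cutoff and keeping the error term. Let $X$ and $X'$ be independent random maps, each linear in finitely many standard Gaussian variables and vanishing at $0$. Collect these variables in a vector $\zeta$. For $t\in[0,\pi/2]$, write

$$f_t=(\cos(t)X+\sin(t)X')\circ F=\sum_\nu\zeta_\nu v_\nu,\qquad\partial_tf_t=\sum_\nu\zeta_\nu\dot v_\nu.$$

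Let $\Delta(h,h')$ be the covariance kernel of $X'\circ F$ minus that of $X\circ F$. Then

$$\sum_\nu v_\nu(h)\dot v_\nu(h')^\top=\sum_\nu\dot v_\nu(h)v_\nu(h')^\top=\sin t\cos t\;\Delta(h,h').\tag{7}$$

In both applications, $\Delta(h,h)=0$. Also, for any fixed $\eta>0$, standard Gaussian norm bounds make $X$ and $X'$ both $2\sqrt V(1+\eta)$-Lipschitz with probability $1-Ce^{-cN}$.

Cutting off these norms gives a compactly supported, $C$-Lipschitz function $\rho(\zeta)\in[0,1]$ that equals $1$ with probability $1-Ce^{-cN}$. On its support, every $f_t$ is $\theta$-Lipschitz with $\theta=\sqrt{8V}L(1+2\eta)$. We take $\eta$ small enough that $\theta<1$. The fixed point $h_t$ then satisfies $|F(h_t)|\le|F(0)|/(1-\theta)$.

By approximation, we may take $F$ and $\Theta$ smooth, with $F(0)\ne0$. We check below that $X$ and $X'$ are smooth near $F(h_t)$. Put

$$R=(I-Df_t(h_t))^{-1},\qquad u=R^\top\nabla\Theta(h_t).$$

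Then $\|R\|$ and $|u|$ are at most $(1-\theta)^{-1}$. Writing $\partial_\nu$ for $\partial/\partial\zeta_\nu$, we have $\partial_\nu h_t=Rv_\nu$ and $\partial_t\Theta(h_t)=\sum_\nu\zeta_\nu\,u\cdot\dot v_\nu$. Moreover,

$$\partial_\nu(u\cdot\dot v_\nu)=u\cdot(Dv_\nu)R\dot v_\nu+u\cdot(D\dot v_\nu)Rv_\nu+\big(D^2\Theta+u\cdot D^2f_t\big)[Rv_\nu,R\dot v_\nu].$$

The last term sums to zero over $\nu$, by Equation 7 and $\Delta(h,h)=0$. Gaussian integration by parts gives

$$\partial_t\,\mathbb E[\rho\,\Theta(h_t)]=\mathbb E\sum_\nu(\partial_\nu\rho)\,u\cdot\dot v_\nu+\sin(2t)\,\mathbb E[\rho\,\mathcal E],\qquad\mathcal E=\sum_{i,j,l}u_i\,\partial_l\Delta_{ij}(h_t,h_t)\,R_{lj},$$

where $\partial_l$ acts on the first argument of $\Delta$. In both applications, $\sum_\nu(u\cdot\dot v_\nu)^2\le C\sigma^2|F(h_t)|^2$. Integrating in $t$, we obtain

$$d(h_0,h_{\pi/2})\le C(1+|F(0)|)e^{-cN}+\sup|\mathcal E|,\tag{8}$$

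where the supremum is over $t$ and the support of $\rho$.

### B.2 Proof of Theorem 3.1

Take $X$ and $X'$ to be the gradients of

$$\tfrac12z^\top Wz+\tfrac1{\sqrt2}\sigma\xi|z|^2\qquad\text{and}\qquad\sigma|z|\,g\cdot z.$$

They are smooth away from $0$, and $F(h_t)\neq0$ because $F(0)\ne0$. The Lipschitz constant of $X$ is at most $\|W\|+\sqrt2\sigma|\xi|$.

The derivative of $X'$ is $\sigma\big(g\hat z^\top+\hat zg^\top+(g\cdot\hat z)(I-\hat z\hat z^\top)\big)$. Diagonalizing it on the span of $g$ and $z$, with $a=\hat g\cdot\hat z$, bounds its norm by

$$\sigma|g|\Big(\tfrac32|a|+\sqrt{1-\tfrac34a^2}\Big)\le2\sigma|g|.\tag{9}$$

The covariance kernels of the two potentials differ by

$$\tfrac12\sigma^2\big(|z||z'|-z\cdot z'\big)^2.$$

The bracket and its first derivatives vanish at $z=z'$, so all derivatives of this difference up to third order vanish there. Hence $\Delta(h,h)=0$ and $\mathcal E=0$, and Equation 8 gives the theorem. ∎

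### B.3 Proof of Theorem 3.2

Append the rows $\epsilon I_k$ to $F$, and append $k$ independent Gaussian columns to $W$. Then $Z=F(H)$ always has full column rank, so $B(Z)=(Z^\top Z)^{1/2}$ is smooth there. We let $\epsilon\to0$ at the end.

Take $X(Z)=WZ$ and $X'(Z)=\sigma GB(Z)$. The map $B$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981). Since $k\le\sqrt N$, the required Lipschitz bounds hold. We have

$$\Delta_{ia,jb}=\sigma^2\delta_{ij}\big(B(Z)B(Z')-Z^\top Z'\big)_{ab},$$

which vanishes at $Z=Z'$. The derivative of the bracket in its first argument is $\omega(E)=DB(Z)[E]\,B(Z)-E^\top Z$. As a map into $\mathbb R^{k\times k}$, it has norm at most $3|Z|$.

Viewing $u$ as an $N\times k$ matrix, $\mathcal E/\sigma^2$ is the trace of $E\mapsto u\,\omega(DF\,RE)$. The map $E\mapsto\omega(DF\,RE)$ has rank at most $k^2$, so its Hilbert–Schmidt norm is at most $Ck|Z|$. Left multiplication by $u$ on $\mathbb R^{k\times k}$ has Hilbert–Schmidt norm $\sqrt k\,|u|$. Thus $|\mathcal E|\le Ck^{3/2}|F(0)|/N$, and Equation 8 gives the theorem. ∎

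## C. Length variance calculations

Write $\langle\cdot\rangle$ for the average over the i.i.d. pairs $(g_i,x_i)$, and let $\langle\!\langle f\rangle\!\rangle=\langle f\rangle-\mathbb Ef$.

We use the standard linearization of estimating equations. Let $\varphi_\theta(g_1,x_1)$ be square integrable, and Lipschitz in $\theta$ on a compact set with a square integrable Lipschitz constant. Suppose that $\mathbb E\varphi_\theta$ has a unique zero $\theta_0$, which is interior, with invertible derivative $J$ there. If $\theta_N$ lies in the set with probability tending to $1$, and $\langle\varphi_{\theta_N}\rangle=e_N=O_P(N^{-1/2})$, then

$$J(\theta_N-\theta_0)=e_N-\langle\varphi_{\theta_0}\rangle+o_P(N^{-1/2}).\tag{10}$$

Indeed, the class is Donsker, which gives both consistency and asymptotic equicontinuity (van der Vaart, 1998, Example 19.7 and the proof of Theorem 5.21).

### C.1 Proof of Theorem 4.1(a) and (b)

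By Theorems 2.4 and 2.1, we may take $h^*=sg$, where

$$\ell_N=\big\langle(\phi(sg_i)+x_i)^2\big\rangle,\qquad s^2=\tau_NV\ell_N.$$

In case (a), $\tau_N=1$ and $s^2$ lies in the interval $\mathcal I$ of Appendix A.3, where $q$ is the only fixed point of $K$.

In case (b), left invariance gives $w=|w|\hat g$ with independent factors, so $\tau_N=|w|^2/(V\langle g_i^2\rangle)$. The map $s\mapsto\sqrt{K(s^2)}$ is $\sqrt VL$-Lipschitz and positive at $0$. So $q$ is unique and positive, and $|\lambda|<1$. The bound $|z^*|\le|F(0)|/(1-L|w|)$ confines $s$ to a compact set with probability tending to $1$.

In both cases, Equation 10 gives

$$(1-\lambda)(\ell_N-\ell)=\langle\!\langle y^2\rangle\!\rangle+\lambda\ell\,(\tau_N-1)+o_P(N^{-1/2}).$$

The central limit theorem proves (a). In case (b), the limiting variance of $\sqrt N$ times the right side is $\operatorname{Var}(y^2-\lambda\ell g_1^2)+\kappa\lambda^2\ell^2$. Gaussian integration by parts gives $\operatorname{Cov}(y^2,g_1^2)=2\lambda\ell$, and (b) follows. ∎

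### C.2 Proof of Theorem 4.1(c)

**The zero of $\Psi$.** On $L^2(g_1,x_1)$, define

$$\vartheta(y)=\sqrt V\Big(\|y\|_2,\ \frac{\mathbb E\,g_1y}{\|y\|_2}\Big),\qquad T(y)=\phi\big(\vartheta_1(y)g_1+\vartheta_2(y)\,y\big)+x_1,$$

with $T(0)=\phi(0)+x_1\neq0$. Equation 9 holds in any Hilbert space, so $T$ is a $2\sqrt VL$-contraction.

Write $\theta=(s,\beta)$, and let $y_\theta$ be the solution defined in the theorem. The zeros of $\Psi$ are the solutions of $\theta=\vartheta(y_\theta)$, which correspond to fixed points of $T$. So there is exactly one zero $\theta_0$, and it has $s>0$ and $|\beta|\le\sqrt V$.

At $\theta_0$, the argument $sg_1+\beta y$ is a bi-Lipschitz function of $g_1$. It is therefore almost surely a differentiability point of $\phi$, and $\Psi$ is differentiable at $\theta_0$ by dominated convergence.

Near $\theta_0$, we have $|\theta-\vartheta(y_\theta)|\le C|\Psi(\theta)|$. The same bound then holds, in turn, for $\|T(y_\theta)-y_\theta\|_2$, for $\|y_\theta-y_{\theta_0}\|_2$, and for $|\theta-\theta_0|$. Hence $J$ is invertible.

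**The shifted matrix.** Let $Y_N(t)$ be the value of $\sqrt N(\ell_N-\ell)$ for the weights $W+\sqrt2\,\sigma tI$. Fix $t$ and put $b=\sqrt2\,\sigma t$. Let $F_b(h)$ be the solution $z$ of $z=F(h+bz)$. Its Lipschitz constant is at most $L+o(1)$, so Theorem 3.1 applies to $F_b$, conditionally on $x$.

The function $|F_b(h)|-\sqrt{N\ell}$ is $O(1)$-Lipschitz in $h$. We may therefore compute the limit law of $Y_N(\xi+t)$ in the reduced model.

In that model, $z_i=y_\theta(g_i,x_i)$ with $s=\sigma|z|$ and $\beta=b+\sigma g\cdot\hat z$. These parameters lie in a fixed compact subset of the domain of $\Psi$ with probability tending to $1$, and they satisfy

$$s^2-V\langle y_\theta^2\rangle=0,\qquad s\beta-V\langle g_iy_\theta\rangle=sb.$$

Since $\ell_N=s^2/V$, Equation 10 gives

$$Y_N(\xi+t)\Rightarrow\mathcal N(a_0t,\ \Sigma'),\qquad a_0=a_2\sqrt{2\ell},\qquad\Sigma'=\operatorname{Var}(a_1y^2+a_2g_1y).$$

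**Removing the shift.** Fix $\omega\in\mathbb R$ and let $u_N(t)=\mathbb E\,e^{i\omega Y_N(t)}$. By contractivity, on any bounded interval $Y_N$ is $C$-Lipschitz with probability tending to $1$. So every subsequence of $u_N$ has a further subsequence converging locally uniformly to a bounded continuous function $u$. Any such limit satisfies

$$\mathbb E\,u(\xi+t)=e^{i\omega a_0t-\omega^2\Sigma'/2}\qquad\text{for all }t.$$

Gaussian convolution is injective on bounded continuous functions, so

$$u(t)=e^{i\omega a_0t-\omega^2(\Sigma'-a_0^2)/2}.$$

Taking $t=0$ shows that $Y_N(0)\Rightarrow\mathcal N(0,\Sigma'-2a_2^2\ell)$. ∎
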